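# Weight Splitting Can Fail for Least Squares Polyhedral Surfaces with 21 or More Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kundu and Ubhaya proved that an optimal continuous two-segment fit is made of ordinary regression lines, provided that the weight of a data point at the join may be split between them. They left open the corresponding problem for continuous surfaces over $k$ polygons. We show that their principle does not extend to it, where polygons have connected interior but may be nonconvex, be unbounded, or have holes. For every $k\ge 21$, we construct data with unit weights for which an optimal surface exists, while every surface obtained by weight splitting on at most $k$ polygons is worse by an arbitrarily large factor. The proof rests on an explicit vertex with ten faces whose planes, after certain arbitrarily small shifts, cannot be joined up again without an additional polygon.

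**Keywords**—Least squares regression, Polyhedral surface, Weight splitting, Lower bound, Vertex splitting.

## 1. INTRODUCTION

In a continuous piecewise linear fit, the pieces constrain one another, so a piece need not be the best fit to its own data. For two segments, Kundu and Ubhaya [1] showed that this interaction is fully explained by sharing the weight of one data point, and they derived an $O(n)$ algorithm from that fact. They also posed the problem of fitting a continuous surface over $k$ polygons, and suggested that it might need another method. We prove that their method indeed fails there, even as a means of approximation.

### The $k$-Polygon Fit Problem

By a *polygon*, we mean the closure of a nonempty connected open subset of $R^2$ bounded by finitely many segments, rays, or lines. A *$k$-surface* is a continuous function $f:R^2\to R$, together with at most $k$ polygons $P_j$ and affine functions $q_j$, called its *planes*. The polygons cover $R^2$ and have disjoint interiors, and $f=q_j$ on $P_j$. Given points $x_i\in R^2$, values $y_i$, and weights $w_i>0$, $1\le i\le n$, we seek a $k$-surface minimizing

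$$E(f)=\sum\{w_i(y_i-f(x_i))^2:1\le i\le n\}.$$

Call $f$ *split* if there are numbers $\lambda_{ij}\ge0$, with $\sum_j\lambda_{ij}=1$ and with $\lambda_{ij}=0$ unless $x_i\in P_j$, such that each $q_j$ is a least squares regression plane for the weights $\lambda_{ij}w_i$. The same definition applies to curves, with intervals in place of polygons. Theorems 2.2 and 3.1 of [1] say that optimal two-segment curves are split.

Optimal curves with any number of segments are split, and so are optimal surfaces in general position (Section 2). Since the polygons may take any shape, one might expect to remove the general position assumption by breaking each vertex of high degree into simpler ones as the planes move. We exhibit a vertex of degree ten at which this cannot be done without a new polygon (Section 3). We then construct data for which the optimal surface contains such a vertex (Section 4). For each $k\ge21$, the optimal error in this construction tends to zero, while the error of every split $k$-surface stays above a positive constant.

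The analysis of joins in least squares curves goes back to Hudson [2]. Narula and Dey [3] treat a different generalization, with several responses sharing one breakpoint, where the optimum can be irrational. Our way of counting pieces is that of Zanotti [4], who compares their number with the number of distinct planes.

The work closest to our vertex concerns moving polyhedra. Barequet, Eppstein, Goodrich, and Vaxman [5] and Aurenhammer and Walzl [6] give methods for breaking up vertices when faces are offset, and nonuniqueness of the outcome is discussed in [5,7]. In [5, Section 4.1], an odd cycle of wedges blocking one another is used to refute one particular propagation rule. Our example also uses an odd cycle, but it excludes every surface with one polygon per face. We know of no earlier example with this property. Our faces move at unequal speeds, and we claim nothing about equal speeds.

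The least $k$ for which weight splitting fails remains undetermined. Our lower bound concerns the error of split surfaces, not the running time of other methods. Its proof uses the requirement that polygons have connected interior.

## 2. BASIC OBSERVATIONS AND RESULTS

Let $\delta=(\delta_j)$ denote a family of affine functions, one for each polygon. By the normal equations of regression, admissible numbers $\lambda_{ij}$ show $f$ to be split exactly when

$$G(\lambda,\delta):=\sum_i w_i\,(f(x_i)-y_i)\sum_j\lambda_{ij}\delta_j(x_i)=0\quad\text{for all }\delta. \tag{2.1}$$

We write $R(Y,d)=\{Y+td:t>0\}$ for an open ray. Part (a) of the next lemma is known from the max–min representation of piecewise linear functions [8], and part (b) is a version for rays.

**LEMMA 2.1.** *Let $f$ be a surface with polygons $P_j$ and planes $q_j$.*

(a) *For any points $Y,Z$, there is a $j$ with $q_j(Y)\ge f(Y)$ and $q_j(Z)\le f(Z)$.*

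(b) *Let $s$ be the slope of $f(Y+td)$ for large $t$. There is a $j$ such that $P_j$ meets $R(Y,d)$, the slope of $q_j$ along $d$ is at most $s$, and $q_j(Y)\ge f(Y)$. The same holds with both inequalities reversed.*

PROOF. (a) Restrict $f$ to the segment $YZ$ and subtract its chord. The result vanishes at both ends, and some linear piece of nonpositive slope contains a zero. Indeed, take the first piece if its slope is nonpositive, and otherwise the piece arriving at the next zero. The line of this piece is nonnegative at $Y$ and nonpositive at $Z$.

(b) The function $f(Y+td)-f(Y)-st$ vanishes at $0$, and its last piece has slope $0$. Its first piece of nonpositive slope starts at a nonnegative value. Hence, the line of that piece is nonnegative at $0$. For the reversed inequalities, consider $-f$. ∎

The next theorem shows where a counterexample cannot be found. Its proof is the usual stationarity argument of nonsmooth optimization [9].

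**THEOREM 2.2.** *Let $f$ be an optimal $k$-surface. Suppose that polygons sharing an edge have different planes, exactly three edges meet at each vertex, and no two unbounded edges are parallel. Then $f$ is split. For every $k$, an optimal curve with at most $k$ segments is also split, once collinear neighboring segments are merged.*

PROOF. Suppose that $f$ is not split. The linear forms $G(\lambda,\cdot)$, for admissible $\lambda$, form a compact convex set not containing $0$. By separation, there is a $\delta$ with $G(\lambda,\delta)\le-1$ for all admissible $\lambda$.

Replace $q_j$ by $q_j+t\delta_j$, with $t>0$ small. The three gradients at a vertex are not collinear, since otherwise its three edges would lie on one line. Thus, vertices and edges move continuously, and no crossings appear. For curves, the breakpoints move continuously.

We obtain a feasible $f_t$ whose value at $x_i$ is $f(x_i)+t\delta_j(x_i)$ for some $j$ with $x_i\in P_j$. These choices of $j$ define an admissible $\lambda$. Therefore $E(f_t)\le E(f)-2t+O(t^2)$, a contradiction. ∎

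## 3. MAIN RESULTS

Write $x=(u,v)$, and define

$$
\begin{aligned}
p_0&=0, & p_5&=-v-400,\\
p_1&=180u-2v, & p_6&=-500u+600v+4580,\\
p_2&=-34u-2v+250,\qquad & p_7&=15u+15v-1230,\\
p_3&=-35u-310v-50, & p_8&=-30u+270,\\
p_4&=-40u+80v, & p_9&=80u+40v-3680.
\end{aligned}
$$

Let $\bar p_j$ be the linear part of $p_j$, and let $c_j=p_j(0)$. With indices modulo ten, $\bar p_j$ and $\bar p_{j+1}$ agree on the vector $r_j$, where $r_0,\dots,r_9$ are

$$
\begin{gathered}
(-1,-90),\ (0,-1),\ (308,-1),\ (78,1),\ (81,40),\\
(601,500),\ (117,103),\ (-1,3),\ (-4,11),\ (-1,2).
\end{gathered}
$$

These vectors go once around the origin counterclockwise, with consecutive angles less than $\pi$. Let $S_j$ be the closed sector from $r_{j-1}$ to $r_j$. Taking $\bar p_j$ on $S_j$ gives a surface with a single vertex of degree ten.

Now let $q_0,\dots,q_9$ be affine functions whose linear parts are close to the $\bar p_j$. On the line $q_j=q_{j+1}$, take a half-line with direction close to $r_j$. Outside a large disc, these half-lines cut out ten regions. Assigning $q_j$ to the region corresponding to $S_j$ gives a continuous *exterior function*. A *completion* is a surface with exactly ten polygons $P_0,\dots,P_9$, carrying $q_0,\dots,q_9$, which equals the exterior function outside some disc.

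**THEOREM 3.1.** *There is an $\varepsilon_0>0$ such that $q_0,\dots,q_9$ have no completion whenever their coefficients are within $\varepsilon_0$ of those of $p_0,\dots,p_9$.*

The idea is that the five edges arriving from the directions $r_1,r_9,r_7,r_5,r_3$ form an odd cycle, in which each edge, unless stopped, cuts off a face of the next.

PROOF. We first take $q_j=p_j$ and suppose that $f$ is a completion. The first table gives the slopes $\bar p_j(d)$ in six directions. Since $d_a\in S_a$, the bold entry is the eventual slope of $f$ on every ray in direction $d_a$.

| direction | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $d_0=(-2,1)$ | **0** | −362 | 66 | −240 | 160 | −1 | 1600 | −15 | 60 | −120 |
| $d_1=(0,-1)$ | 0 | **2** | 2 | 310 | −80 | 1 | −600 | −15 | 0 | −40 |
| $d_2=(1,-1)$ | 0 | 182 | **−32** | 275 | −120 | 1 | −1100 | 0 | −30 | 40 |
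| $d_3=(1,0)$ | 0 | 180 | −34 | **−35** | −40 | 0 | −500 | 15 | −30 | 80 |
| $d_5=(2,1)$ | 0 | 358 | −70 | −380 | 0 | **−1** | −400 | 45 | −60 | 200 |
| $d_7=(1,1)$ | 0 | 178 | −36 | −345 | 40 | −1 | 100 | **30** | −30 | 120 |

Let $L_a$ and $U_a$ be the sets of indices whose entries in row $d_a$ are, respectively, at most and at least the bold entry. We shall use

$$
\begin{gathered}
L_0=\{0,1,3,5,7,9\},\qquad U_0=\{0,2,4,6,8\},\\
U_1=\{1,2,3\},\qquad L_2=\{2,4,6\},\qquad L_3=\{3,4,6\},\\
L_5=\{2,3,5,6,8\},\qquad U_5=\{0,1,4,5,7,9\},\\
L_7=\{0,2,3,5,7,8\},\qquad U_7=\{1,4,6,7,9\}.
\end{gathered}
$$

The second table gives the values $p_j(V)$ at six points. Each is the unique point at which the three planes marked in bold agree.

| point | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $V_1=(0,0)$ | **0** | **0** | 250 | −50 | **0** | −400 | 4580 | −1230 | 270 | −3680 |
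| $V_8=(5,85)$ | 0 | 730 | −90 | −26575 | 6600 | −485 | 53080 | **120** | **120** | **120** |
| $V_4=(10,0)$ | 0 | 1800 | −90 | **−400** | **−400** | **−400** | −420 | −1080 | −30 | −2880 |
| $V_3=(8,-1)$ | 0 | 1442 | **−20** | **−20** | −400 | −399 | **−20** | −1125 | 30 | −3080 |
| $V_0=(1,90)$ | **0** | **0** | 36 | −27985 | 7160 | −490 | 58080 | 135 | 240 | **0** |
| $V_6=(34,20)$ | 0 | 6080 | −946 | −7440 | 240 | **−420** | **−420** | **−420** | −750 | −160 |

Let $W(V;d,d')=\{V+sd+td':s,t>0\}$. We use three rules.

**(L)** Let $i\notin L_a$. Suppose that $P_j$ misses $R(V,d_a)$ for every $j\in L_a$ with $p_j(V)>p_i(V)$. Then $P_i$ misses $R(V,d_a)$.

**(U)** Let $i\notin U_a$. Suppose that $P_j$ misses $R(V,d_a)$ for every $j\in U_a$ with $p_j(V)<p_i(V)$. Then $P_i$ misses $R(V,d_a)$.

**(W)** If $P_i$ misses both open rays bounding a wedge $W$, then it lies in the closure of $W$ or is disjoint from $W$. The position of $S_i$ determines which.

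To prove (L), take $Y\in R(V,d_a)$. Lemma 2.1(b) gives $j\in L_a$ such that $P_j$ meets the ray and $f(Y)\le p_j(Y)$. Then $p_j(V)\le p_i(V)$, and $p_j$ has the smaller slope, so $f(Y)<p_i(Y)$. Rule (U) is symmetric. For (W), the interior of $P_i$ cannot contain the apex without meeting the rays. Being connected, it lies on one side, and the exterior function identifies that side.

Let $R_*=R(V_1,d_3)$, the positive $u$-axis, and let $m=\max(p_3,p_4)$.

*Case 1: $f\le m$ throughout $R_*$.*

(i) On $R_*$, both $p_1$ and $p_2$ exceed $m$, so $P_1$ and $P_2$ miss $R_*$. They also miss $R(V_1,d_0)$, by (U) for $P_1$ and by (L) for $P_2$. By (W), both are disjoint from

$$W_1=W(V_1;d_3,d_0)=\{v>0,\ u+2v>0\}.$$

(ii) The only $j\in L_0$ with $p_j(V_8)>p_8(V_8)$ is $1$, and $R(V_8,d_0)\subset W_1$. Thus, $P_8$ misses this ray by (L). It misses $R(V_8,d_7)$ by (U). Hence, $P_8$ lies in the closure of $W(V_8;d_7,d_0)$, where $v-u\ge80$.

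(iii) The indices $j\in L_5$ with $p_j(V_4)>p_4(V_4)$ are $2$ and $8$. The ray $R(V_4,d_5)$ lies in $W_1$ and has $v-u<0$, so it misses $P_2$ and $P_8$. By (L), it misses $P_4$. By (U), so does $R(V_4,d_1)$. Hence, $P_4$ lies in the closure of $W(V_4;d_1,d_5)$, where $u\ge10$.

(iv) At $Y=V_1+d_3=(1,0)$, we have $f(Y)\le m(Y)=p_4(Y)=-40$. The other planes indexed by $U_0$ are nonnegative at $Y$. By the reversed form of Lemma 2.1(b), $P_4$ meets $R(Y,d_0)$. On this ray $u<1$, contradicting (iii).

*Case 2: $f(T)>m(T)$ for some $T\in R_*$.*

Since $L_3=\{3,4,6\}$, Lemma 2.1(b) shows that $P_6$ meets $R_*$ and that $p_6(T)>m(T)$. On $R_*$, we have $p_6<p_3$ at and beyond $V_4$. So $T$ lies between $V_1$ and $V_4$. On that segment, $p_3,p_5,p_7,p_9$ are at most $p_4$, as is seen at its endpoints. Lemma 2.1(a), with $Y=T$, now gives

$$f\ge\min(p_0,p_1,p_2,p_6,p_8)\quad\text{on }R^2. \tag{3.1}$$

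(i) Each plane in (3.1) is at least $p_3$ at $V_3$ and has greater slope along $d_7$. Thus, $P_3$ misses $R(V_3,d_7)$. It misses $R(V_3,d_2)$ by (L). Hence, $P_3$ lies in the closure of $W(V_3;d_2,d_7)$, where $u\ge8$.

(ii) The only $j\in U_1$ with $p_j(V_0)<p_0(V_0)$ is $3$, and $u=1$ on $R(V_0,d_1)$. By (U), $P_0$ misses this ray. It also misses $R(V_0,d_7)$ by (U). Hence, $P_0$ is disjoint from

$$W_0=W(V_0;d_1,d_7)=\{u>1,\ v-u<89\}.$$

(iii) The only $j\in L_7$ with $p_j(V_6)>p_6(V_6)$ is $0$, and $R(V_6,d_7)\subset W_0$. By (L), $P_6$ misses this ray. It misses $R(V_6,d_5)$ by (U). Hence, $P_6$ lies in the closure of $W(V_6;d_5,d_7)$, where $v\ge20$. But $P_6$ meets $R_*$, a contradiction.

Finally, let the $q_j$ be close to the $p_j$. Redefine each $V_i$ by its three marked planes, and put $d_3=(V_4-V_1)/10$. Keep the other directions and the sets $L_a,U_a$. The points and $d_3$ vary continuously. The indices supplied by Lemma 2.1(b) still belong to $L_a$ or $U_a$, since strict slope comparisons persist. In particular, the eventual slope along $d_1$ is that of $q_1$ or $q_2$.

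Every comparison of tabulated values used above is either strict or an equality between marked planes, so it also persists. The inclusions and separations of rays and wedges are preserved as well. Here we use that rays parallel to a wedge side remain parallel to it, and that $V_4$ remains on $R_*$. Thus, the same proof applies for sufficiently small $\varepsilon_0$. ∎

By a change of scale, the planes $\bar p_j+tc_j$ have no completion for any $t>0$. Thus, an arbitrarily small motion of the ten faces can force an eleventh polygon. We use this to obtain our lower bound, which is proved in the next section.

**THEOREM 3.2.** *For every $k\ge21$, there are distinct points $x_1,\dots,x_n\in R^2$, a $k$-surface $f_0$, numbers $\rho_i$ not all zero, and constants $\gamma,\eta_0>0$ with the following property. For $0<\eta\le\eta_0$, take the data*

$$y_i=f_0(x_i)-\eta\rho_i,\qquad w_i=1.$$

*Then $f_0$ is an optimal $k$-surface, with error $\eta^2\sum\rho_i^2$, and every split $k$-surface has error greater than $\gamma$.*

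Letting $\eta\to0$, we see that for $k\ge21$, no method returning only split $k$-surfaces has a finite approximation ratio, even with $n$ and the $x_i$ fixed.

## 4. CONSTRUCTION AND COMPUTATIONS

We surround the vertex by a frame and place data points on edges. These points will penalize the motions of the planes so that the error can decrease only through a motion forbidden by Theorem 3.1.

**CONSTRUCTION 4.1** (for the surface $f_0$). Here $0\le i,j\le9$, and $j\pm1$ is read modulo ten.

STEP 1. Choose linear forms $\ell_j$ with coefficients within $\varepsilon_0/2$ of those of $\bar p_j$, such that no three gradients are collinear. At a point other than $0$, at most two of them then take any one value. Let $e_j$ be the unit vector, close in direction to $r_j$, on which $\ell_j=\ell_{j+1}$. Let $\varphi$ equal $\ell_j$ on the sector $S'_j$ from $e_{j-1}$ to $e_j$.

STEP 2. Define affine functions $h_j$ by

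$$h_j(0)=1+\sigma c_j,\qquad h_j(e_{j-1}/2)=h_j(e_j/2)=1/2. \tag{4.1}$$

For $\sigma=0$, the lines $h_j=0$ are the sides of the convex decagon with vertices $e_j$. We may therefore fix a small $\sigma>0$ for which the following hold.

(a) Every $h_i$ is positive at $0$ and at all the points $e_j/2$.

(b) The line $h_j=0$ contains a segment $I_j$, interior to $S'_j$, on which all other $h_i$ are positive.

(c) The gradients of the $-h_j$ are, in order, the vertices of a convex decagon with $0$ in its interior. Along $b_j=e_{j-1}+e_j$, the slope of $-h_j$ is positive and exceeds that of every other $-h_i$.

Mark two points of $I_j$ at which no other $\ell_i$ equals $\ell_j$.

STEP 3. Put $\ell_{10+j}=\ell_j-Mh_j$ and $\psi=\max_j\ell_{10+j}$. Take $M$ so large that:

- property (c) holds with $\ell_{10+j}$ in place of $-h_j$;
- along $b_j$, the slope of $\ell_{10+j}$ exceeds those of $\ell_0,\dots,\ell_9$;
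- $\psi-\max(\ell_0,\dots,\ell_9)\to\infty$ as $|x|\to\infty$;
- $\ell_{10+i}<\varphi$ at $0$, at all $e_j/2$, and at the marked points of $I_j$ for $j\ne i$.

STEP 4. Choose $H$ larger than the maximum of $\varphi$ on the compact set $\{\psi\le\varphi\}$. Take it so large that $\psi>\max(\ell_0,\dots,\ell_9)$ wherever $\psi\ge H-1$, and that $\{\psi\le t\}$ is a decagon for every $t\ge H-1$. Put $\ell_{20}=H$ and

$$f_0=\min\bigl(H,\max(\varphi,\psi)\bigr).$$

If $k>21$, replace $H$ in this formula by a concave function $\min(H,\ell_{21},\dots,\ell_{k-1})$ of $u$ alone. Choose it with $k-21$ breakpoints, all to the right of $\{\psi\le H\}$, and with its new planes distinct from the earlier ones. ∎

We check that $f_0$ has one polygon for each of its $k$ distinct planes. For $j\le9$, the polygon is the convex set $S'_j\cap\{\ell_j\ge\psi\}$. For $\ell_{10+j}$, consider the open set on which this plane exceeds $\varphi$ and the other nine planes of $\psi$, and is below $H$. Motion in direction $b_j$ stays in this set until the height reaches $H$. So every point of the set is joined to its subset of heights between $H-1$ and $H$, which is nonempty and convex. The polygon of $\ell_{20}$ is a plane or half-plane with an open decagon removed. Any remaining polygons are strips or half-planes.

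Let $A(x)=\{a:\ell_a(x)=f_0(x)\}$. Call $x$ a *crease point of type $\{a,b\}$* if $A(x)=\{a,b\}$ and $f_0$ equals $\max(\ell_a,\ell_b)$ or $\min(\ell_a,\ell_b)$ near $x$. Let $X_c$ consist of the following sixty crease points:

1. the points $e_j/2$, of type $\{j,j+1\}$ with indices modulo ten;
2. the two marked points of each $I_j$, of type $\{j,10+j\}$;
3. two points interior to each side of $\{\psi\le H\}$, of type $\{10+j,20\}$;
4. the ten corners of $\{\psi\le H-1/2\}$, at which consecutive planes of $\psi$ meet.

For $\delta=(\delta_0,\dots,\delta_{k-1})$, define

$$N(\delta)=\sum_{x\in X_c}|\delta_a(x)-\delta_b(x)|,\qquad \Lambda(\delta)=\frac{\delta_2(0)-\delta_0(0)}{250},$$

where $\{a,b\}$ is the type of $x$.

**PROPOSITION 4.2.** *There is a $\delta^*$ with $N(\delta^*)=0$ and $\Lambda(\delta^*)>0$. There is also a $C>0$ such that, for all $\delta$ and $0\le j\le9$,*

$$|\delta_j(0)-\delta_0(0)-c_j\Lambda(\delta)|\le C\,N(\delta). \tag{4.2}$$

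PROOF. Take $\delta^*_j=h_j$ for $j\le9$ and $\delta_j^*=0$ otherwise. Then $N(\delta^*)=0$. Since $c_0=0$ and $c_2=250$, we have $\Lambda(\delta^*)=\sigma$.

Now suppose that $N(\delta)=0$. The points in item 3 give $\delta_{10+j}-\delta_{20}=\alpha_j(\ell_{10+j}-H)$ for some numbers $\alpha_j$. Those in item 4 show that the $\alpha_j$ have a common value $\alpha$. Thus, $\delta_{10+j}=g+\alpha\ell_{10+j}$, where $g=\delta_{20}-\alpha H$.

By item 2, $\delta_j-g-\alpha\ell_j$ vanishes on the line $h_j=0$, and so equals $\tau_jh_j$ for some $\tau_j$. By item 1 and (4.1), the $\tau_j$ have a common value $\tau$. Consequently,

$$\delta_j(0)-\delta_0(0)=\tau\sigma c_j=c_j\Lambda(\delta).$$

The linear form inside the absolute value in (4.2) therefore vanishes on the common kernel of the sixty forms defining $N$. It is a linear combination of them, and (4.2) follows. ∎

Put $\theta=\varepsilon_0/C$. Let $\Omega$ be a closed disc containing $\{\psi\le H\}$ in its interior. We call a $k$-surface $f$ *$\kappa$-close* if it has exactly $k$ polygons $P_j$, with planes $q_j=\ell_j+\delta_j$, such that all coefficients of $\delta$ are less than $\kappa$ in absolute value and $|f-f_0|<\kappa$ on $\Omega$.

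**PROPOSITION 4.3.** *For sufficiently small $\kappa>0$, every $\kappa$-close surface $f$ has the following properties.*

(a) *A point of $X_c$ of type $\{a,b\}$ lies in no polygon other than $P_a,P_b$. There, $f=\max(q_a,q_b)$ if $f_0$ is locally the maximum of its two planes, and $f=\min(q_a,q_b)$ otherwise.*

(b) $N(\delta)\ge\theta\Lambda(\delta)$.

PROOF. Let $x$ be an interior point of $\Omega$ with $|A(x)|\le2$. Choose a closed disc about $x$, within $\Omega$, on which no $\ell_j$ with $j\notin A(x)$ equals $f_0$. For small $\kappa$, only planes indexed by $A(x)$ can agree with $f$ on this disc. If there are two, say $q_a$ and $q_b$, continuity forces $f$ to follow a single one on each side of the line $q_a=q_b$. Since $|f-f_0|<\kappa$, it makes the same choice as $f_0$ on each side. This proves (a).

For (b), let $B$ be a closed disc about $0$ on which $\psi<\varphi$. For small $\kappa$, the $q_j$ are distinct and only $P_0,\dots,P_9$ meet $B$. By Step 1, $|A(x)|\le2$ on the boundary circle. Cover this circle by finitely many of the discs just considered. It follows that, for small $\kappa$, the function $f$ agrees near the circle with the exterior function of $q_0,\dots,q_9$. That function is defined on and outside the circle, because the lines $q_j=q_{j+1}$ pass close to $0$.

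Let $\tilde f$ equal $f$ on $B$ and the exterior function outside $B$. Any interior point of $P_j$ in $B$ can be joined to the circle by a path in the interior of $P_j$. The first point of this path on the circle belongs to the $j$th exterior region. Hence, $\tilde f$ has just one polygon for each $q_j$, $j\le9$, and is a completion.

Suppose that $N(\delta)<\theta\Lambda(\delta)$. Then $t=\Lambda(\delta)>0$, and

$$x\longmapsto\frac{\tilde f(tx)-\delta_0(0)}{t}$$

is a completion of ten planes with the same linear parts as the $q_j$. Their constant terms are $(\delta_j(0)-\delta_0(0))/t$. By (4.2), these differ from $c_j$ by less than $C\theta=\varepsilon_0$. If $\kappa\le\varepsilon_0/2$, this contradicts Theorem 3.1. ∎

Fix such a $\kappa$. We next show that finitely many data points force closeness.

**PROPOSITION 4.4.** *There are a number $\beta>0$ and a finite set $X_0$ of points with $|A(x)|=1$, including three noncollinear points in each polygon of $f_0$, with the following property. Every $k$-surface $f$ satisfying $|f-f_0|\le\beta$ on $X_0$ is $\kappa$-close, and each $x\in X_0$ lies only in the polygon $P_{j(x)}$, where $A(x)=\{j(x)\}$.*

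PROOF. Points with $|A(x)|=1$ form an open dense set. Choose $2k+1$ of them in each polygon of $f_0$, no three collinear. Three of the points chosen for $\ell_j$ lie in a common polygon of $f$. The plane of this polygon has coefficients within $O(\beta)$ of those of $\ell_j$.

The $k$ planes $\ell_j$ are distinct. Thus, for small $\beta$, we have found $k$ different polygons of $f$, which must be all of them, and the coefficients of $\delta$ are less than $\kappa$ in absolute value. In particular, $f$ and $f_0$ have a common Lipschitz constant $K$ independent of $f$.

Add finitely many points with $|A(x)|=1$ so that every point of $\Omega$ is within $\kappa/(4K)$ of $X_0$. Then $|f-f_0|\le\kappa/2+\beta$ on $\Omega$. Finally, decrease $\beta$ so that $\beta<\kappa/2$, and so that $q_j(x)\ne f(x)$ for all $x\in X_0$ and $j\ne j(x)$. ∎

PROOF OF THEOREM 3.2. Let the $x_i$ be the points of $X=X_0\cup X_c$, and write $\rho_i=\rho(x_i)$. On $X_c$, put $\rho=1$ where $f_0$ is locally the maximum of its two planes, and $\rho=-1$ where it is their minimum. On $X_0$, choose $\rho$ so that, for all $\delta$,

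$$\sum_{x\in X_0}\rho(x)\delta_{j(x)}(x)+\frac12\sum_{x\in X_c}\rho(x)\bigl(\delta_a(x)+\delta_b(x)\bigr)=-\frac\theta2\Lambda(\delta). \tag{4.3}$$

This is possible because evaluations at three noncollinear points in each polygon span all linear forms in $\delta$. Put $\gamma=\beta^2/4$, and define $\eta_0>0$ by $\eta_0^2\sum\rho_i^2=\gamma$. For $0<\eta\le\eta_0$, we have $E(f_0)=\eta^2\sum\rho_i^2\le\gamma$.

Let $f$ be any $k$-surface with $E(f)\le\gamma$. Both $f(x_i)$ and $f_0(x_i)$ are within $\beta/2$ of $y_i$, so Propositions 4.4 and 4.3 apply. At a point of $X_c$,

$$\rho\,(f-f_0)=\tfrac12\rho\,(\delta_a+\delta_b)+\tfrac12|\delta_a-\delta_b|.$$

Adding over $X$ and using (4.3), we obtain

$$\sum_X\rho\,(f-f_0)=\tfrac12\bigl(N(\delta)-\theta\Lambda(\delta)\bigr)\ge0. \tag{4.4}$$

Therefore,

$$E(f)=E(f_0)+\sum_X(f-f_0)^2+2\eta\sum_X\rho\,(f-f_0)\ge E(f_0).$$

All other $k$-surfaces have error greater than $\gamma$, so $f_0$ is optimal.

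Suppose now that some $f$ with $E(f)\le\gamma$ is split. If $\lambda_{ij}\ne0$, then $x_i\in P_j$, and hence $j\in A(x_i)$. It follows that $\delta_j(x_i)=f(x_i)-f_0(x_i)$. Applying (2.1) to this $\delta$ gives

$$\sum_X(f-f_0)^2+\eta\sum_X\rho\,(f-f_0)=0.$$

By (4.4), $f=f_0$ on $X$, so that $f(x_i)-y_i=\eta\rho_i$.

Finally, apply (2.1) to $\delta^*$. Since $N(\delta^*)=0$, we have $\delta^*_a=\delta^*_b$ at each point of $X_c$, and the result does not depend on how its weight is divided. By (4.3),

$$0=G(\lambda,\delta^*)=-\frac{\eta\theta}{2}\Lambda(\delta^*)<0.$$

This contradiction shows that every split $k$-surface has error greater than $\gamma$. ∎

Each polygon of $f_0$ contains data points. Thus, the theorem also holds if, as in [1], every piece is required to have a nonempty support set.
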